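# Pursuit Without Correspondences: Probability Analysis and Near-Linear Time Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) finds a hyperplane among random outliers whose number is a small multiple of the square of the number of inliers (Zhu et al., 2018). Recovering a geometric relation between two unlabeled sets of $n$ points lies just beyond this limit. At most $n$ true matches are hidden among $n^2$ pairs, and the false pairs are neither independent nor uniform. We show that in fixed dimension the relation and all the matches can nevertheless be recovered exactly in $n\,\mathrm{polylog}\,n$ operations, even if only $n^{1-c}$ points have a partner. The distribution of the scene is unknown and may be singular, and piecewise smooth clutter is allowed. The result applies to the epipolar geometry of two views, where exhaustive sampling examines about $n^7$ hypotheses, and to linear regression with shuffled and missing responses. Under noise, the method succeeds once the number of matches exceeds the square root of the number of accidental coincidences by a logarithmic factor. We show that this square law cannot be improved by any estimator.

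## 1 Introduction

Many estimation problems in computer vision and signal processing are easy once it is known which measurements belong together. Suppose that we are given unordered lists of points $\mathcal X$ and $\mathcal Y$, and that an unknown partial matching pairs some $x\in\mathcal X$ with some $y\in\mathcal Y$ so that

$$\varphi_{\theta^*}(x)=\psi_{\theta^*}(y)\in\mathbb R^q .\tag{1}$$

The maps $\varphi,\psi$ are known, and the goal is to find $\theta^*$ and the matching. For two views of a scene, (1) says that $x$ and $y$ lie on corresponding epipolar lines. In unlabeled sensing it reads $\langle\theta^*,x\rangle=y$.

One can remove the matching from the problem by forming all pairs and treating the false ones as outliers. For two views this gives a hyperplane learning problem in $\mathbb R^9$ with $N\le n$ inliers and $M\approx n^2$ outliers. Since DPCP tolerates quadratically many outliers, it is natural to ask whether correspondences are needed at all.

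### 1.1 Related Work

**DPCP.** Tsakiris and Vidal (2018) compute a normal to a $d$-dimensional subspace of $\mathbb R^D$ by $\ell_1$ minimization on the sphere. Zhu et al. (2018) analyze this method for $M\lesssim N^2/(dD\log^2D)$ independent uniform outliers. The set of all pairs violates both the count and the distributional assumption, and merely reading it takes quadratic time. Their square law motivates this paper, but our proofs do not use their results.

**Sampling and search.** RANSAC (Fischler and Bolles, 1981) on all pairs needs about $n^7$ hypotheses for a fundamental matrix, and $n^d$ for unlabeled sensing in $\mathbb R^d$ (Unnikrishnan et al., 2018; Tsakiris and Peng, 2019). Alternatives for two views include expectation maximization (Dellaert et al., 2000), voting over all pairs (Makadia et al., 2007), and branch and bound (Fredriksson et al., 2016). We know of no near-linear recovery guarantee for them. Rigid registration can exploit invariants such as distances (Aiger et al., 2008), which two views do not share. Bhattacharjee et al. (2026a) solve planar rigid alignment exactly in $O(n^5)$ time.

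**Moments and lattices.** When every point has a partner, power sums solve shuffled regression in time linear in $n$ (Tsakiris et al., 2020). Moments have also been used for camera pose (Bhattacharjee et al., 2026b). Exact moment identities are lost when points go missing. Hsu et al. (2017) solve noiseless shuffled regression with Gaussian design in polynomial time by lattice reduction.

**Distribution matching.** Our objective is a weighted and windowed form of the unbiased maximum mean discrepancy (Gretton et al., 2012). Closely related objectives are standard in registration (Tsin and Kanade, 2004; Jian and Vemuri, 2011). They are usually justified by the agreement of two population laws at $\theta^*$. That argument gives nothing if the laws agree at every $\theta$, as in regression on a sphere. Moreover, for $q=1$ an error of $n^{-1/2}$ still leaves about $\sqrt n$ candidate partners per point.

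**Broken samples.** Unpaired samples can reveal their dependence through the correlation of their sampling fluctuations. This is known from testing problems with known distributions (Bai and Hsing, 2005; Jiao et al., 2025), and from coincidence counting in optics (Clauser, 1974). We use the same effect to search for an unknown relation under unknown distributions.

### 1.2 Main Contribution and Outline

- *Theory:* Section 2 shows that all near-maximizers of a coincidence count at resolution $\delta$ lie within $O(\delta\sqrt{\log n})$ of $\theta^*$. The resolution may be so coarse that each point coincides with polynomially many false partners. The required number of matches is optimal up to a logarithm.
- *Algorithms:* Section 3 maximizes this count globally. Our main result, Theorem 3, gives exact recovery in near-linear time. Table 1 lists its consequences. We also obtain the optimal error under adversarial perturbations, up to logarithms.

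**Table 1.** Three instances of (1), with spread exponent $\gamma=1$ (see Section 2.1).

| Problem | RANSAC hypotheses with $\Theta(n)$ matches | Matches that suffice for $\widetilde O(n)$ time |
|---|---|---|
| Epipolar geometry | $n^7$ | $n^{17/18}$ |
| Unlabeled sensing in $\mathbb R^d$ | $n^d$ | $n^{1-1/(4d)}$ |
| Affine registration in $\mathbb R^3$ | $n^4$ | $n^{29/30}$ |

### 1.3 Notation

Points lie in bounded sets $\mathbb X,\mathbb Y\subset\mathbb R^D$, and $\theta$ lies in a compact semialgebraic set $\Theta\subset\mathbb R^s$. The entries of $\varphi_\theta(x)$ and $\psi_\theta(y)$ are fixed rational functions of $(\theta,x)$ and $(\theta,y)$. Their denominators are bounded below by a positive constant on these sets, so both maps are bounded and Lipschitz.

We also fix $K\ge1$, $\gamma>0$, $\eta,\rho\in(0,1)$ and an integer $r\ge0$. All these data are given to the algorithm, and the constants $C,c>0$ depend only on them. We take $n$ large, write $L=\log n$, and let $\widetilde O$ hide a constant power of $L$. Running time counts arithmetic operations and comparisons of real numbers.

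Fix a cube containing all points within sup-distance $1$ of the ranges of $\varphi$ and $\psi$, tiled by closed cells of side $\rho$. A *window* $Q$ is a union of cells, so there are $O(1)$ windows. We write

$$Q^+=Q+[-\rho,\rho]^q,\qquad Q^-=\{z:z+[-\rho,\rho]^q\subset Q\}.$$

## 2 Global Optimality Analysis Without Correspondences

### 2.1 The Random Model

There are $n$ independent *sources* $(a_i,b_i,x_i,y_i)$ with $a_i,b_i\in\{0,1\}$. They need not be identically distributed. We observe the unordered lists $\mathcal X=\{x_i:a_i=1\}$ and $\mathcal Y=\{y_i:b_i=1\}$.

A source with $a_i=b_i=1$ is a *match*, and its residual is $e_i(\theta)=\|\varphi_\theta(x_i)-\psi_\theta(y_i)\|$. Every match satisfies $e_i(\theta^*)\le\sigma$. Let $m$ be the expected number of matches, and let $m(\theta,t)$ be the expected number with $e_i(\theta)\le t$. Let $\nu_X,\nu_Y$ be the expected counting measures of $\varphi_{\theta^*}(\mathcal X)$ and $\psi_{\theta^*}(\mathcal Y)$. We assume the following throughout.

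**(A1) Spread.** For all $i,\theta,z$ and $t>0$, we have $\mathbb P[a_i=1,\ \|\varphi_\theta(x_i)-z\|\le t]\le Kt^\gamma$. The same holds for $b_i$ and $\psi_\theta(y_i)$.

**(A2) Balance.** There are a window $Q_*$ and a weight $w_*\in[1/K,K]$ such that $w_*\nu_X-w_*^{-1}\nu_Y$ has a density $nf$ near $Q_*^+$. Here $f$ is $C^r$, and its derivatives of order $0,\dots,r$ are bounded by $K$. The expected number $m_*$ of matches with $\varphi_{\theta^*}(x_i)\in Q_*^-$ is at least $m/K$.

**(A3) Identifiability with correspondences.** For $t\ge0$, if $m(\theta,t)\ge(1-\eta)m_*$, then $\|\theta-\theta^*\|\le K(t+\sigma)$.

Neither $Q_*$ nor $w_*$ is known. Assumption (A2) constrains only the difference between the two lists, so their common distribution can be very irregular. Assumption (A3) concerns correctly paired data only.

The main example is the following *sampling model*. Let $P$ be a fixed law of pairs satisfying (1). The list $\mathcal X$ contains the $x$-parts of $n_1$ independent samples, and $\mathcal Y$ contains the $y$-parts of $n_2$ samples. Exactly $m$ samples are common, and $n_1/n_2$ is bounded above and below. Each list also receives independent clutter points from its own fixed law. The total number of sources is at most $n$.

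**Lemma 1.** *The sampling model satisfies (A1)–(A3) with $\sigma=0$, and with constants independent of the sample sizes, under the following conditions.*

1. *The marginals of $P$ and the clutter laws satisfy the bound in (A1).*
2. *The images of the clutter laws under $\varphi_{\theta^*}$ and $\psi_{\theta^*}$ have $C^r$ densities outside a closed set $Z$ with $P[\varphi_{\theta^*}(x)\in Z]=0$.*
3. *For some $\kappa>0$ and all $\theta\in\Theta$, we have $\mathbb E_P\|\varphi_\theta(x)-\psi_\theta(y)\|\ge\kappa\|\theta-\theta^*\|$.*

The proof is in Section 4.1. The constant $\kappa$ plays the role of the permeance statistic of the inliers in the analysis of DPCP.

### 2.2 Geometry of the Objective

Let $g$ be the multiple of $\partial_1^re^{-\|z\|^2/2}$ with $\int g^2=1$, and put $\eta'=\eta/4$. Riemann sums of $g^2$ converge uniformly over shifts, so we can fix $h>0$ with

$$\Big|h^q\sum_{j\in\mathbb Z^q}g(z-hj)^2-1\Big|\le\eta'\quad\text{for all }z.\tag{2}$$

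For a resolution $\delta\le1$ and a window $Q$, define

$$\Phi(z)=\Big(h^{q/2}g\big(\tfrac{z-u}{\delta}\big)\Big)_{u\in Q\cap h\delta\mathbb Z^q},\qquad k(z,z')=\langle\Phi(z),\Phi(z')\rangle .$$

From (2) and the bound $|g(z)|+\|\nabla g(z)\|\le Ce^{-\|z\|^2/4}$ we obtain

$$\|\Phi(z)\|_2^2\le1+\eta',\qquad \|\Phi(z)\|_1\le C,\qquad \|\Phi(z)-\Phi(z')\|_2\le C\|z-z'\|/\delta,\tag{3}$$

$$|k(z,z')|\le Ce^{-\|z-z'\|^2/(8\delta^2)},\qquad \|\Phi(z)\|_2^2\ge1-2\eta'\ \text{ if }z\in Q^-,\ \delta\le c.\tag{4}$$

Write $\Phi_x=\Phi(\varphi_\theta(x))$ and $\Phi_y=\Phi(\psi_\theta(y))$. We maximize, over $\theta\in\Theta$, $w\in[1/K,K]$ and windows $Q$, the score

$$S_\delta(\theta,w,Q)=2\sum_{x,y}\langle\Phi_x,\Phi_y\rangle-w^2\sum_{x\ne x'}\langle\Phi_x,\Phi_{x'}\rangle-w^{-2}\sum_{y\ne y'}\langle\Phi_y,\Phi_{y'}\rangle .$$

The first term is a smooth count of the pairs that nearly satisfy (1). The other terms, summed over distinct list entries, estimate how many do so by accident. The pairs need never be formed, because

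$$S_\delta=w^2\sum_x\|\Phi_x\|_2^2+w^{-2}\sum_y\|\Phi_y\|_2^2-\|V\|_2^2,\qquad V=w\sum_x\Phi_x-w^{-1}\sum_y\Phi_y.\tag{5}$$

To see why the score detects matches, group the terms by source. The vectors $\xi_i=a_iw\Phi_{x_i}-b_iw^{-1}\Phi_{y_i}$ are independent and sum to $V$. Hence

$$S_\delta=2T-U,\qquad T=\sum_ia_ib_i\langle\Phi_{x_i},\Phi_{y_i}\rangle,\qquad U=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle.\tag{6}$$

Here $T$ is the consensus that we could compute if the correspondences were known. The term $U$ estimates the nonnegative number $\|\mathbb EV\|_2^2$. Thus, up to fluctuations, the unknown distributions can only lower the score.

**Lemma 2.** *Let $B=2+15/\gamma$ and fix $\delta\in[n^{-B},1]$. With probability at least $1-n^{-11}$, all $(\theta,w,Q)$ satisfy*

$$2\,\mathbb ET-2\|\mathbb EV\|_2^2-C\Delta\ \le\ S_\delta\ \le\ 2\,\mathbb ET+C\Delta,\qquad \Delta:=n\delta^{\gamma/2}L+\sqrt{mL}+L^2 .$$

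The proof is in Appendix A.

### 2.3 Global Optimality

For a sufficiently large constant $C_0$, define

$$\delta_0=\min\left\{\Big(\frac{m}{C_0nL}\Big)^{2/\gamma},\ \Big(\frac{m}{C_0n^2}\Big)^{1/(q+2r)}\right\},\qquad \delta_{\min}=\max\{C_0\sigma,\ n^{-B}\}.\tag{7}$$

**Theorem 1.** *Let $m\ge C_0L^2$, fix $\delta\in[\delta_{\min},\delta_0]$, and put $S_\delta^*=S_\delta(\theta^*,w_*,Q_*)$. There are constants $c_1,C_1>0$ such that, with probability at least $1-n^{-11}$, we have $S^*_\delta\ge c_1m$ and*

$$S_\delta(\theta,w,Q)\ge S_\delta^*-c_1m\quad\Longrightarrow\quad\|\theta-\theta^*\|\le C_1\delta\sqrt L .$$

The proof is in Section 4.2. To interpret the theorem, take $q=\gamma=1$ and $m\asymp n$. Individual matches only begin to stand out at resolution $1/n$. The theorem locates $\theta^*$ already at resolution $n^{-1/(1+2r)}$, where the parameter space has far fewer cells. It does so even if $\mathbb EV=0$ for every $\theta$.

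### 2.4 Comparison with the Square Law

By (A1), the expected number of false pairs that coincide at resolution $\delta$ is at most $KM_\delta$, where $M_\delta=n^2\delta^\gamma$. The first condition in (7) says that $M_\delta\lesssim m^2/L^2$. This is the square law of Zhu et al. (2018), now for dependent outliers of unknown distribution. Since $\delta$ can be a constant multiple of $\sigma$, about $n\sigma^{\gamma/2}L$ matches suffice. The next result shows that they are also needed.

**Theorem 2.** *Let $\gamma$ be a positive integer, let $\sigma\le1$, and consider the relation $\theta x=y$ on the torus $(\mathbb S^1)^\gamma\subset\mathbb C^\gamma$. Draw $n$ independent pairs with $x_i$ uniform. With probability $p$ let $y_i=\theta^*x_iz_i$, where the angles of $z_i$ are independent and uniform on $[-\sigma/\sqrt\gamma,\sigma/\sqrt\gamma]$. Otherwise let $y_i$ be independent and uniform.*

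*If $p\le c\sigma^{\gamma/2}$, then the laws of $(\mathcal X,\mathcal Y)$ under any two values of $\theta^*$ are within $1/10$ in total variation.*

Section 4.3 proves this by the standard second moment computation for broken samples. Conditionally on which pairs are matches, and counting every other pair as two sources, this example satisfies (A1)–(A3) with $f=0$ and any $r$. So the threshold is sharp up to a factor $L$ whenever $\sigma$ is polynomially small and $n\sigma^{\gamma/2}\ge L$.

## 3 Efficient Algorithms Without Correspondences

### 3.1 Maximizing the Score

Evaluating $S_\delta$ on a grid of spacing $\delta$ does not suffice. For a nonuniform scene, $\|\mathbb EV\|_2^2$ can exceed $m$ at distances from $\theta^*$ much smaller than $\delta$, so the grid may miss the peak. We instead replace the score on each cube of side $\delta$ by a polynomial of polylogarithmic degree, which can be maximized globally. The data enter only through local moments, as in the fast Gauss transform (Greengard and Strain, 1991).

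**Lemma 3.** *Let $\delta\in[n^{-B},c]$, and let $J$ cubes of side $\delta$ in $\mathbb R^s$ be given, at least one of which meets $\Theta$. Consider the maximum of $S_\delta$ with $\theta$ restricted to these cubes. In $\widetilde O(n+J\min\{n,\delta^{-D}\})$ operations one can find a cube on which this maximum is attained up to additive error $1$.*

The proof is in Appendix B.

### 3.2 Coarse-to-Fine Pursuit

**Algorithm 1.**

*Input:* $\mathcal X,\mathcal Y,n,\sigma$ and $m$.

*Initialization:* cover $\Theta$ by grid cubes of side $\delta_0$ and apply Lemma 3. Let $\hat\theta$ be the center of the selected cube, and set $\delta=\delta_0$.

*While $\delta/2\ge\delta_{\min}$:*

1. Cover the ball of radius $2C_1\delta\sqrt L$ about $\hat\theta$ by grid cubes of side $\delta/2$.
2. Halve $\delta$, apply Lemma 3, and let $\hat\theta$ be the center of the selected cube.

*Rounding, if $\sigma=0$:* match all pairs with $\|\varphi_{\hat\theta}(x)-\psi_{\hat\theta}(y)\|\le C\delta\sqrt L$, and solve (1) on these pairs.

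**Theorem 3 (Main result).** *Assume (A1)–(A3), $m\ge C_0L^2$ and $C_0\sigma\le\delta_0$. With probability at least $1-n^{-10}$, Algorithm 1 uses*

$$\widetilde O\big(n+\delta_0^{-s}\min\{n,\delta_0^{-D}\}\big)$$

*operations and has the following properties.*

*(i) Its estimate satisfies $\|\hat\theta-\theta^*\|\le C(\sigma+n^{-B})\sqrt L$.*

*(ii) If $\sigma=0$, it returns exactly the set of matches. It also returns $\theta^*$, as the unique solution in $\Theta$ of a polynomial system of constant size.*

*In particular, the running time is $\widetilde O(n)$ when $r\ge s+D$ and $m\ge n^{1-\gamma/(2s+2D)}$.*

The proof is in Section 4.4. The input $m$ may be replaced by any lower bound of at least $C_0L^2$, with $\delta_0$ computed from that bound.

Viewed on the set of all pairs, Algorithm 1 tolerates $M=N^{2+c}$ outliers and runs in time $\widetilde O(\sqrt M)$.

### 3.3 Applications

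For two views, let both images be $[-1,1]^2$ and take

$$\varphi_\theta(x)=\frac{\theta_1x_1+x_2}{\theta_2x_1+1},\qquad \psi_\theta(y)=\frac{\theta_3y_1+\theta_4y_2+\theta_5}{\theta_6y_1+\theta_7y_2+1}.\tag{8}$$

These are the row coordinates after rectification, and they form a seven-dimensional chart of fundamental matrices. Put $\alpha=(\theta_3,\theta_4,\theta_5)$ and $\beta=(\theta_6,\theta_7,1)$. Let $\Theta$ consist of the $\theta$ with $\|\theta\|\le K$ and $\|\alpha\times\beta\|\ge1/K$ for which both denominators are at least $1/K$ on the images. In particular, the epipoles lie outside the images.

**Corollary 1 (two views).** *Fix two cameras with parameter in $\Theta$, and a distribution of scene points that project into both images. Suppose that this distribution is not supported on a quadric. Suppose also that each of its two projections gives mass at most $Kt^\gamma$ to every strip of width $t$, where $\gamma\le1$.*

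*In the sampling model with uniform clutter and $m\ge n^{1-\gamma/18}$, the fundamental matrix and all matches are recovered exactly in $\widetilde O(n)$ operations, with probability at least $1-n^{-10}$.*

**Corollary 2 (sensing and registration).** *The same guarantee holds for $\theta^*$ and the matches in the following sampling models, with any clutter allowed by Lemma 1 for $r=s+D$.*

*(i) The relation is $y=\langle\theta,x\rangle$ with $x\in\mathbb R^d$ and $1/K\le\|\theta\|\le K$. Every slab of width $t$ has probability at most $Kt^\gamma$, and $m\ge n^{1-\gamma/(4d)}$.*

*(ii) The relation is $y=Ax+v$ in $\mathbb R^3$ with $\|A\|,\|A^{-1}\|,\|v\|\le K$. The law of $x$ is not supported on a plane, every ball of radius $t$ has probability at most $Kt^\gamma$, and $m\ge n^{1-\gamma/30}$.*

Both are proved in Section 4.5. Part (ii) includes scans that overlap only partly in space. The parts seen in a single scan count as clutter, with $Z$ the closure of their image, provided that $Z$ carries no mass of the common part.

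### 3.4 Adversarial Perturbations

Theorem 3(i) requires (A2) for the noisy points. The next result needs it only before the perturbation.

**Theorem 4.** *Let $\sigma=0$, $\gamma=1$ and $m\ge n/K$. After seeing the data, an adversary moves every point by at most $\tau$ within its domain.*

*(i) Let $\delta_\tau=C_2(\tau\sqrt L+n\tau^2)$ for a large constant $C_2$, and suppose $n^{-B}\le\delta_\tau\le\delta_0$. Run Algorithm 1 with $\delta_{\min}=\delta_\tau$ and without rounding. Then $\|\hat\theta-\theta^*\|\le CL(\tau+n\tau^2)$ with probability at least $1-n^{-10}$.*

*(ii) Let $\tau\le n^{-1/2}$, let the $x_i$ be uniform on $\mathbb S^2$, and let $y_i=\langle\theta,x_i\rangle$ for all $i$. There are $\theta,\theta'\in\mathbb S^2$ with $\|\theta-\theta'\|\ge c(\tau+n\tau^2)/L$ such that, with probability at least $1-1/n$, the adversary can turn the data generated by $\theta$ into the data generated by $\theta'$.*

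The proof is in Section 4.6. With correspondences the error would be $O(\tau)$, so the term $n\tau^2$ is the price of not knowing them.

## 4 Proofs

### 4.1 Proof of Lemma 1

Condition 1 is (A1). Choose $\Lambda\ge\kappa$ so that the residual of every exact pair satisfies $e(\theta)\le\Lambda\|\theta-\theta^*\|$, and set $\eta=\kappa/(8\Lambda)$.

Since $Z$ is closed and null, we can choose $\rho$ so that $\varphi_{\theta^*}(x)$ is within sup-distance $4\rho$ of $Z$ with probability at most $\eta$. Let $Q_*$ be the union of the cells at sup-distance at least $2\rho$ from $Z$. Then $m_*\ge(1-\eta)m$, and $Q_*^+$ is compact and disjoint from $Z$.

With $w_*=\sqrt{n_2/n_1}$, the contributions of $P$ to $w_*\nu_X-w_*^{-1}\nu_Y$ cancel. The clutter densities have bounded derivatives near $Q_*^+$, which gives (A2) after enlarging $K$.

For $\theta\ne\theta^*$, condition 3 implies

$$P\big[e(\theta)>\kappa\|\theta-\theta^*\|/2\big]\ge\kappa/(2\Lambda)=4\eta .$$

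If $m(\theta,t)\ge(1-\eta)m_*$, then $P[e(\theta)>t]\le2\eta$. Hence $t>\kappa\|\theta-\theta^*\|/2$, which gives (A3). ∎

### 4.2 Proof of Theorem 1

We first bound $\mathbb EV$ at $(\theta^*,w_*,Q_*)$. Its coordinate at $u\in Q_*$ is

$$h^{q/2}\int g\big(\tfrac{z-u}{\delta}\big)\,d(w_*\nu_X-w_*^{-1}\nu_Y)(z).$$

The part outside the box $u+[-\rho,\rho]^q$ is at most $Cne^{-\rho^2/(4\delta^2)}$. Inside the box the measure has density $nf$, and $g((z-u)/\delta)$ is a constant multiple of $\delta^r\partial_{z_1}^re^{-\|z-u\|^2/(2\delta^2)}$. Integrate by parts $r$ times. The boundary terms are again at most $Cne^{-\rho^2/(4\delta^2)}$, and the remaining integral is at most $Cn\delta^{q+r}$.

There are $O(\delta^{-q})$ coordinates, so by (7),

$$\|\mathbb EV\|_2^2\le Cn^2\delta^{q+2r}\le Cm/C_0 .$$

At the same parameters, (3) shows that every match satisfies $\langle\Phi_{x_i},\Phi_{y_i}\rangle\ge\|\Phi_{x_i}\|_2^2-C\sigma/\delta$. By (4),

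$$\mathbb ET\ge(1-2\eta')m_*-Cm/C_0 .$$

Also $\Delta\le3m/\sqrt{C_0}$. On the event of Lemma 2 we therefore have

$$S_\delta^*\ge2(1-2\eta')m_*-Cm/\sqrt{C_0}.\tag{9}$$

Now take any $(\theta,w,Q)$ and put $t=4\delta\sqrt L$. By (3) and (4), each match contributes at most $1+\eta'$ to $T$, and at most $Cn^{-2}$ if its residual exceeds $t$. Lemma 2 gives

$$S_\delta(\theta,w,Q)\le2(1+\eta')\,m(\theta,t)+Cm/\sqrt{C_0}.\tag{10}$$

Recall that $m\le Km_*$. Set $c_1=\eta'/K$, and take $C_0$ so large that the error terms in (9) and (10) sum to at most $\eta'm_*$. Then (9) gives $S_\delta^*\ge c_1m$. If $S_\delta(\theta,w,Q)\ge S_\delta^*-c_1m$, then

$$m(\theta,t)\ge\frac{1-3\eta'}{1+\eta'}\,m_*\ge(1-\eta)m_* .$$

By (A3), $\|\theta-\theta^*\|\le K(t+\sigma)\le C_1\delta\sqrt L$. ∎

### 4.3 Proof of Theorem 2

Let $\chi$ be the density of $z_i$ with respect to the uniform probability measure, so that $\int\chi^2\le C\sigma^{-\gamma}$. One pair has density $H(x,y)=1-p+p\chi(y/(\theta^*x))$. The integral operator with kernel $H$ has singular values $\lambda_0=1$ and $\lambda_j=p|\hat\chi(j)|$ for $j\in\mathbb Z^\gamma\setminus\{0\}$.

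Relative to two independent uniform lists, the likelihood ratio is

$$R=\frac1{n!}\sum_\pi\prod_iH(x_i,y_{\pi(i)}).$$

Integrating along the cycles of a permutation, and then using the cycle index formula for the symmetric group, gives

$$\mathbb ER^2=\frac1{n!}\sum_\pi\ \prod_{\text{cycles }o\text{ of }\pi}\ \sum_j\lambda_j^{2|o|}=[t^n]\prod_j\frac1{1-t\lambda_j^2}\le\prod_{j\ne0}\frac1{1-\lambda_j^2}.$$

For $p^2\le1/2$, Parseval's identity bounds the last product by $\exp(Cp^2\sigma^{-\gamma})$. This is at most $1.01$ when $c$ is small. Each law is then within $\frac12\sqrt{\mathbb ER^2-1}\le1/20$ of a law that does not depend on $\theta^*$. ∎

### 4.4 Proof of Theorem 3

**Proof of part (i).** The hypotheses imply $\delta_{\min}\le\delta_0$. The algorithm visits $O(L)$ predetermined resolutions, so Theorem 1 holds at all of them except with probability $O(Ln^{-11})$.

Suppose that the cubes searched at resolution $\delta$ contain $\theta^*$, as they do initially. By Lemma 3, the selected cube contains a parameter with score at least $S_\delta^*-1$. By Theorem 1, its center is within $C_1\delta\sqrt L+\sqrt s\,\delta\le2C_1\delta\sqrt L$ of $\theta^*$. Hence the next collection of cubes also contains $\theta^*$. The last resolution is below $2\delta_{\min}$, which proves (i).

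The initialization uses $O(\delta_0^{-s})$ cubes, and every later step uses $O(L^{s/2})$. Lemma 3 gives the stated cost for these steps. Under the conditions in the last sentence of the theorem, (7) gives $\delta_0^{-(s+D)}=\widetilde O(n)$.

**Proof of part (ii).** By (i) and the Lipschitz property, every match passes the rounding test. By (A1) and independence, the probability that some $x_i\in\mathcal X$ and $y_j\in\mathcal Y$ with $i\ne j$ satisfy

$$\|\varphi_{\theta^*}(x_i)-\psi_{\theta^*}(y_j)\|\le n^{-B}L$$

is at most $Kn^2(n^{-B}L)^\gamma\le n^{-12}$. Outside this event no false pair passes the test. Nor does a false pair occupy equal or adjacent cells of a grid whose side is the test threshold. Sorting by cell therefore lists the matches in $\widetilde O(n)$ operations.

After clearing denominators, each match gives $q$ polynomial equations in $\theta$. These lie in a vector space of constant dimension $d_0$, so Gaussian elimination reduces them to at most $d_0$ equations in $O(n)$ operations.

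It remains to show that $\theta^*$ is the only solution. Fix a set $I$ of at most $d_0$ sources and condition on them. If their equations have a solution $\theta\ne\theta^*$ in $\Theta$, fix one. By (A3), $m(\theta,0)<(1-\eta)m$. The expected number of matches outside $I$ that violate (1) at $\theta$ is thus at least $\eta m-d_0$. By independence, there is none with probability at most $e^{-\eta m+d_0}$.

The equations of some such set $I$ span all the equations. A union bound over $I$ shows that a second solution exists with probability at most $(n+1)^{d_0}e^{-\eta m+d_0}\le n^{-12}$. ∎

### 4.5 Proofs of Corollaries 1 and 2

We verify the conditions of Lemma 1 and apply Theorem 3 with $r=s+D$.

**Two views.** Here $s+D=9$. Write $\tilde x=(x,1)$ and $\tilde y=(y,1)$.

The event $|\psi_\theta(y)-z|\le t$ implies $|\langle\alpha-z\beta,\tilde y\rangle|\le Ct$, and $\|\alpha-z\beta\|\ge c$ on $\Theta$. Within the image this set is contained in a strip of width $O(t)$. The same argument applies to $\varphi$, so condition 1 holds.

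The area of $\{x:\varphi_{\theta^*}(x)\le z\}$ is that of a square cut by a line whose coefficients are affine in $z$. It is a piecewise rational function of $z$, and the same holds for $\psi$. Condition 2 therefore holds with a finite set $Z$, which is null by condition 1.

Finally, let $F_\theta$ be the matrix with columns $\theta_1\beta-\theta_2\alpha$, $\beta$ and $-\alpha$. Then $\tilde y^\top F_\theta\tilde x$ equals $\varphi_\theta(x)-\psi_\theta(y)$ times the two denominators in (8). Put $G=F_\theta-F_{\theta^*}$. Since $\alpha$ and $\beta$ are uniformly independent, $\|G\|\ge c\|\theta-\theta^*\|$. Also $G_{32}=0$, whereas $(F_{\theta^*})_{32}=1$.

For camera matrices $P_1,P_2$, a nonzero $G$ makes $P_2^\top GP_1$ skew-symmetric only if it is a multiple of their fundamental matrix (Hartley and Zisserman, 2004, Result 9.12). So for every nonzero $G$ with $G_{32}=0$, the equation $\tilde y^\top G\tilde x=0$ confines the scene point to a quadric. Consequently $G\mapsto\mathbb E|\tilde y^\top G\tilde x|$ is a norm on $\{G_{32}=0\}$. Equivalence of norms gives condition 3.

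**Sensing and registration.** In (i), $s+D=2d$. In (ii), $s+D=15$. Condition 1 follows from the bounds on $\|\theta\|$ and $\|A^{-1}\|$. The expressions $\mathbb E|\langle\theta,x\rangle|$ and $\mathbb E\|Ax+v\|$ are norms in the parameters, because $x$ is not supported on a hyperplane. This gives condition 3. ∎

### 4.6 Proof of Theorem 4

**Proof of part (i).** Fix a resolution $\delta\ge\delta_\tau$, and mark perturbed quantities by a prime. Moving a point with feature $z$ changes coordinate $u$ of $\Phi$ by at most $C(\tau/\delta)e^{-\|z-u\|^2/(8\delta^2)}$.

By (A1), Bernstein's inequality and the net argument of Appendix A, the sum of these exponentials over all points is at most $C(n\delta+L)$. This holds for all $u$ and $\theta$ with probability at least $1-n^{-11}$. Therefore

$$\|V-V'\|_2^2\le\|V-V'\|_1\|V-V'\|_\infty\le C(\tau/\delta)^2\,n\,(n\delta+L)\le Cn/C_2 .$$

The first two sums in (5) total at most $Cn$, and they change by at most $Cn\tau/\delta\le Cn/C_2$. If either $S_\delta$ or $S'_\delta$ is nonnegative, then (5) shows that $\|V\|_2$ or $\|V'\|_2$ is at most $C\sqrt n$. At any such parameter, for large $C_2$,

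$$|S_\delta-S'_\delta|\le Cn/\sqrt{C_2}\le c_1m/3 .$$

This applies at $(\theta^*,w_*,Q_*)$, since $S_\delta^*\ge c_1m$. If the searched cubes contain $\theta^*$, the selected cube thus contains a parameter with $S_\delta'\ge S_\delta^*-c_1m/3-1\ge0$. At that parameter $S_\delta\ge S_\delta^*-c_1m$. The induction of Section 4.4 now gives error $O(\delta_\tau\sqrt L)$.

**Proof of part (ii).** If $\tau\le CL/n$, any two parameters at distance $\tau$ will do. Otherwise take $\|\theta-\theta'\|=\ell:=cn\tau^2/L$. Both projections of $x_i$ are uniform on $[-1,1]$.

Let $N_\theta(t)=\#\{i:\langle\theta,x_i\rangle\le t\}$. Then $N_\theta(t)-N_{\theta'}(t)$ is a sum of $n$ independent centered variables, each bounded by $1$ and nonzero with probability at most $\ell$.

Divide $[-1,1]$ into intervals of length between $\tau/4$ and $\tau/2$. By Bernstein's inequality, the following hold with probability at least $1-1/n$.

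- At every endpoint, $|N_\theta-N_{\theta'}|\le C(\sqrt{n\ell L}+L)\le n\tau/20$.
- Every interval contains at least $n\tau/16$ values of each projection.

It follows that $N_\theta(t)\le N_{\theta'}(t+\tau)$ for all $t$, and likewise with $\theta$ and $\theta'$ exchanged. The two sorted lists of responses therefore differ by at most $\tau$ in every entry. ∎

## 5 Conclusions

For rational relations in fixed dimension and data satisfying (A1)–(A3), the parameter and the correspondences can be recovered in near-linear time, even from a vanishing fraction of matches. The square law known from DPCP governs this problem as well, and under noise it is a limit for all estimators.

The guarantees are asymptotic. The power of $\log n$ is large and grows with the dimension, and we report no experiments. Epipoles inside the images, and clutter with no regularity on any window, are not covered.

## Appendix A. Proof of Lemma 2

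We use the inequality of Freedman (1975). If martingale differences are bounded by $R$ and their conditional variances sum to at most $v$, then their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2Rt/3))$. For independent terms this is Bernstein's inequality.

We also use the inequality of McDiarmid (1989). A function of $n$ independent variables with differences bounded by $R$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nR^2))$.

First fix $(\theta,w,Q)$. Each probabilistic bound below fails with probability at most $n^{-A}$, where the constant $A$ can be made arbitrarily large by increasing $C$. Put

$$\epsilon=\delta^\gamma,\qquad \mu_i=\mathbb E\xi_i,\qquad \mu=\mathbb EV,\qquad \zeta_i=\xi_i-\mu_i,\qquad Z_j=\sum_{i\le j}\zeta_i .$$

**Moments.** Summing (A1) over shells of width $\delta$ gives $\mathbb E|\xi_i(u)|\le C\epsilon$ for every coordinate $u$. Also $\|\xi_i\|_1\le C$ by (3). By Cauchy–Schwarz, every fixed vector $v$ satisfies

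$$\mathbb E\langle\zeta_i,v\rangle^2\le\mathbb E\Big[\|\xi_i\|_1\sum_u|\xi_i(u)|v_u^2\Big]\le C\epsilon\|v\|_2^2.\tag{11}$$

**Decomposition.** Expanding $U=\|V\|_2^2-\sum_i\|\xi_i\|_2^2$ gives

$$U=\|\mu\|_2^2+2\langle Z_n,\mu\rangle+2\sum_j\langle\zeta_j,Z_{j-1}\rangle-\sum_i\langle\mu_i+2\zeta_i,\mu_i\rangle .$$

The last sum is at most $Cn\epsilon$ in absolute value, because $\|\mu_i\|_\infty\le C\epsilon$ and $\|\mu_i+2\zeta_i\|_1\le C$.

**The linear term.** By (11) and Bernstein's inequality,

$$2|\langle Z_n,\mu\rangle|\le C\|\mu\|_2\big(\sqrt{n\epsilon L}+L\big)\le\|\mu\|_2^2+C(n\epsilon L+L^2).$$

**The quadratic term.** There are polynomially many coordinates. Apply Bernstein's inequality to each of them, and McDiarmid's inequality to $\|Z_j\|_2$, whose mean is at most $C\sqrt n$. For all $j$ we get

$$\|Z_j\|_\infty\le C\big(\sqrt{n\epsilon L}+L\big),\qquad \|Z_j\|_2\le C\sqrt{nL}.\tag{12}$$

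Multiply $\langle\zeta_j,Z_{j-1}\rangle$ by the indicator that $Z_{j-1}$ satisfies (12). The resulting martingale differences are bounded by $C(\sqrt{n\epsilon L}+L)$. By (11), their conditional variances sum to at most $Cn^2\epsilon L$. Freedman's inequality and (12) yield

$$\Big|\sum_j\langle\zeta_j,Z_{j-1}\rangle\Big|\le C\big(n\sqrt\epsilon\,L+L^2\big).$$

**Conclusion.** Together these bounds give $-C\Delta\le U\le2\|\mu\|_2^2+C\Delta$. The terms of $T$ are independent and bounded, with total variance at most $Cm$. Hence $|T-\mathbb ET|\le C(\sqrt{mL}+L)$. By (6), the claim holds at the fixed parameter.

Finally, $S_\delta$, $\mathbb ET$ and $\|\mu\|_2^2$ are $Cn^2/\delta$-Lipschitz in $(\theta,w)$. A net of mesh $\delta/n^2$ has polynomial size. A union bound over this net and the $O(1)$ windows completes the proof. ∎

## Appendix B. Proof of Lemma 3

We use a theorem of Renegar (1992). Whether a fixed Boolean combination of $\ell$ polynomial sign conditions of degree at most $d$ in $v$ variables has a real solution can be decided with $(\ell d)^{O(v)}$ arithmetic operations and comparisons. We first use it to discard the cubes that miss $\Theta$.

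**Polynomial approximation.** Each denominator $b$ takes values in a fixed interval $[c,C]$, so $1/b=C^{-1}\sum_{j\ge0}(1-b/C)^j$ converges geometrically. Truncating after $O(L)$ terms gives polynomials $\tilde\varphi,\tilde\psi$ in the parameter and the point, with uniform error at most $\delta n^{-4}$.

Truncating the exponential series gives a polynomial $\tilde g$ of degree $O(L)$ with $|\tilde g-g|\le n^{-4}$ on the ball of radius $20\sqrt L$.

**Local moments.** Sort each list into boxes of side $\delta$. There are $O(\min\{n,\delta^{-D}\})$ nonempty boxes. For each one, store a representative point and the sums over its points of all monomials of degree $O(L^2)$. This is done once and takes $\widetilde O(n)$ operations.

**One cube and one window.** Let $\theta_0$ be the center of a remaining cube. Since $\delta\le c$, the denominators stay bounded below at $\theta_0$.

For a box with representative $x_0$, retain the $O(L^{q/2})$ coordinates $u$ within $10\delta\sqrt L$ of $\varphi_{\theta_0}(x_0)$. In these coordinates replace $\Phi_x$ by

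$$h^{q/2}\,\tilde g\big((\tilde\varphi_\theta(x)-u)/\delta\big),$$

and set the other coordinates to zero. For $\theta\in\Theta$ in the cube and data points $x$ in the box, $\varphi_\theta(x)$ is within $C\delta$ of $\varphi_{\theta_0}(x_0)$. The resulting vector is therefore within $n^{-3}$ of $\Phi_x$ in Euclidean norm. Treat $\mathcal Y$ in the same way.

The sum of these vectors over a box, and the sum of their squared norms, are polynomials in $\theta$. Their coefficients follow from the stored moments in $\widetilde O(1)$ operations. Collect the contributions by coordinate and substitute them into (5), with a new variable $w'$ for $w^{-1}$.

In $\widetilde O(\min\{n,\delta^{-D}\})$ operations we obtain a polynomial $\tilde S(\theta,w,w')$ of degree $O(L^2)$ in $s+2$ variables. It satisfies $|\tilde S-S_\delta|\le Cn^2\cdot n^{-3}\le1/4$ on the feasible set, where $\theta\in\Theta$ lies in the cube, $w\in[1/K,K]$ and $ww'=1$.

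**Maximization.** Since $|\tilde S|\le Cn^2$ on this set, $O(L)$ calls to the decision procedure determine its maximum to within $1/4$. Each call costs $\widetilde O(1)$. Return the cube with the largest computed value over all windows. Each computed value is within $1/2$ of the corresponding true maximum, so the total loss is at most $1$. ∎
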